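\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[boxruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Int}{\mathrm{Int}}
\SetKwInput{KwHyper}{Hyperparameters}

\title{\bf A Short Analysis of the Soft-Threshold Dikin Walk\\ via Opposite Proposals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $K\subseteq\R^d$ be a polytope given by $m$ inequalities and lying in a ball of radius $R$, and let $f$ be a convex $L$-Lipschitz function on $K$. A theorem of Mangoubi and Vishnoi states that, from a $w$-warm start, their soft-threshold Dikin walk comes within total variation distance $\delta$ of $\pi\propto e^{-f}$ in $O((md+dL^2R^2)\log\frac w\delta)$ steps. For $\beta$-smooth $f$, $L^2$ is replaced by $\beta$. We give a short proof of the full theorem. The idea is to multiply the Metropolis--Hastings ratios of the two opposite proposals $x+h$ and $x-h$. The terms that are hardest to estimate in earlier proofs are odd in $h$, so they cancel. What remains is handled by the Cauchy--Binet formula, the Cauchy--Schwarz and Markov inequalities, and the fourth moment of a one-dimensional Gaussian.
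\end{abstract}

\section{Introduction}

This paper concerns the following sampling problem. The input is a bounded polytope $K=\{x\in\R^d: Ax\le b\}$, where $A$ has nonzero rows $a_1,\dots,a_m$, and an oracle for the values of a convex function $f:K\to\R$. The task is to produce a point whose law is close to the density $\pi\propto e^{-f}$ on $K$. Instances with Lipschitz or smooth $f$ arise as constrained Bayesian posteriors and as exponential mechanisms in differential privacy; see \cite{MV}.

For $f\equiv0$, Kannan and Narayanan \cite{KN} introduced the Dikin walk, whose proposals are shaped by the Hessian of the log-barrier, and showed that it mixes in $O(md)$ steps from a warm start. Narayanan \cite{N} studied a version with Gaussian proposals, and Sachdeva and Vishnoi \cite{SV} simplified its analysis. Narayanan and Rakhlin \cite{NR} treated non-uniform targets by shrinking the proposal by a scalar. Mangoubi and Vishnoi \cite{MV} obtained a faster walk by adding a multiple of the identity to the Hessian. Later, Kook and Vempala \cite{KV} built a general theory of Dikin walks for log-concave targets, and Jiang and Chen \cite{JC} sharpened the bound of \cite{MV} for smooth $f$. Recent work \cite{CK,Lu} gives $\tilde O(d^2)$ bounds for weighted Dikin walks when $f$ is linear.

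The main step in these analyses is to show that the walks from two nearby points overlap after one move. Mixing then follows from standard facts on isoperimetry and conductance. The difficulty is that the covariance of the proposal depends on the current point, so the acceptance rule involves the ratio of two different Gaussian densities. The usual approach proves that this ratio is unlikely to be much less than $1$. We show that the theorem of \cite{MV} can be proved without such an estimate.

\section{Our results}

We give a new proof of Theorem 2.1 of \cite{MV}, in the explicit form below. We write $\|\mu-\pi\|_{\mathrm{TV}}=\sup_S|\mu(S)-\pi(S)|$, and call $\mu$ \emph{$w$-warm} if $\mu(S)\le w\,\pi(S)$ for all measurable $S$. The function $f$ is \emph{$\beta$-smooth} if its gradient is $\beta$-Lipschitz on the interior $\Int(K)$. Two $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations.

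\begin{theorem}[Mixing of the soft-threshold Dikin walk]\label{thm:main}
Suppose that $K$ has nonempty interior and lies in a ball of radius $R$. Let $f:K\to\R$ be convex and either $L$-Lipschitz or $\beta$-smooth, and put $\Lambda=L^2$ or $\Lambda=\beta$ accordingly, with $\Lambda>0$. Let $\delta\in(0,1)$, and run Algorithm \ref{alg} from a $w$-warm start with
\begin{equation}\label{eq:param}
0<\alpha\le\frac1{100d},\qquad 0<\eta\le\frac1{100d\Lambda},\qquad
T\ge10^9\Big(\frac m\alpha+\frac{R^2}\eta\Big)\log\frac w\delta .
\end{equation}
Then the law $\mu$ of the output satisfies $\|\mu-\pi\|_{\mathrm{TV}}\le\delta$. With the largest allowed $\alpha$ and $\eta$, it thus suffices to take $O((md+dL^2R^2)\log\frac w\delta)$ steps in the Lipschitz case and $O((md+d\beta R^2)\log\frac w\delta)$ steps in the smooth case. A step costs one evaluation of $f$ and $O(md^{\omega-1})$ arithmetic operations.
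\end{theorem}

The hyperparameters chosen in \cite{MV} satisfy \eqref{eq:param}. We quote two outside results: the isoperimetric inequality of Lov\'asz and Vempala and the conductance theorem of Lov\'asz and Simonovits. Both are also quoted in \cite{MV}, and neither involves the Dikin walk. Everything about the walk itself is proved in Section \ref{sec:proof}.

\paragraph{Detailed comparison to earlier proofs.}
The proof in \cite{MV} writes the regularized Hessian as a limit of log-barrier Hessians with more and more redundant constraints. This allows it to import two propositions from \cite{SV}. The first rests on the convexity of the volumetric barrier and a bound on its gradient. The second rests on second moments of a cubic and a quartic Gaussian polynomial, the cubic via Isserlis' formula, and on hypercontractivity. Nearby proposals are then compared through the Gaussian relative entropy and Pinsker's inequality, and the estimates are joined by the triangle inequality.

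That last step needs a rejection probability below $\frac12$, which can fail for smooth $f$: a steep linear function rejects about half of all proposals. Kook and Vempala \cite{KV} point out that the triangle inequality can be vacuous, and replace it by a finer conditioning argument. Their analysis, and that of Jiang and Chen \cite[Appendices A and B]{JC}, require three properties of the metric, called strong, lower-trace and average self-concordance. The third again contains the cubic estimate. Chen and Kook \cite[Theorem 1]{CK} do without the last two properties for linear $f$, at the price of additional logarithmic factors.

Our proof has no limiting argument, no bound on the gradient of the log-determinant, and no estimate of the cubic. It uses neither relative entropy nor self-concordance, and its only tail bound is Markov's inequality. It treats the Lipschitz and smooth cases together. In exchange, it gives only a constant overlap, whereas \cite{SV} get overlap close to $1$ when $f\equiv0$. A constant is all that the theorem needs.

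\paragraph{Ideas taken from earlier work.}
The symmetry of the Gaussian has been used before to control the factor $e^{f(x)-f(z)}$ in the acceptance rule, both for random-walk Metropolis \cite{ALPW,LT} and for Dikin walks \cite{MV,KV,Lu}. Ordering the two starting points by their values of $f$ is also known; see \cite[Lemma 19]{ALPW} and \cite[Lemma 2.2]{Lu}. The latter, like our proof, bounds the common part of two transition densities directly, but it assumes the three self-concordance properties. Our determinant inequality is a regularized midpoint form of Vaidya's convexity theorem \cite{V}. Lemma \ref{lem:near} adapts a comparison from \cite{KN,MV}, the fourth-moment calculation is a simpler form of one in \cite{SV}, and Lemma \ref{lem:cond} is the standard argument of \cite{L}. To our knowledge, the new step is to apply the symmetry to the \emph{whole} Metropolis--Hastings ratio, including the part that comes from the changing covariance.

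\section{Overview of proof of Theorem \ref{thm:main}}

Let $s_i(x)=b_i-a_i^\top x$ be the $i$th slack at $x\in\Int(K)$, and define
\[
\Phi(x)=\frac1\alpha\sum_{i=1}^m\frac{a_ia_i^\top}{s_i(x)^2}+\frac1\eta I_d,\qquad
\langle u,v\rangle_x=u^\top\Phi(x)v,\qquad \|v\|_x^2=\langle v,v\rangle_x .
\]
From $x$ the walk proposes $z\sim N(x,\Phi(x)^{-1})$. The proposal density and the Metropolis--Hastings ratio are
\[
\rho_x(z)=\kappa_d\sqrt{\det\Phi(x)}\;e^{-\frac12\|z-x\|_x^2},\qquad
r_x(z)=e^{f(x)-f(z)}\,\frac{\rho_z(x)}{\rho_x(z)},
\]
where $\kappa_d$ depends only on $d$, and $r_x(z)$ is defined for $z\in\Int(K)$.

\paragraph{Pairing opposite proposals.}
The quantity $\log r_x(x+h)$ has three parts, which come from $f$, the determinant and the quadratic form. For smooth $f$ their leading terms are
\[
-h^\top\nabla f(x),\qquad \tfrac12\,h^\top\nabla\log\det\Phi(x),\qquad
-\frac1\alpha\sum_i\Big(\frac{a_i^\top h}{s_i(x)}\Big)^3 .
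\]
All three are odd in $h$, so none appears in the product $r_x(x+h)\,r_x(x-h)$. We show that this product is at least $e^{-1}$ on a symmetric set of steps of probability at least $\frac14$ (Lemmas \ref{lem:typical} and \ref{lem:pair}). In each such pair, one of the two proposals is therefore accepted with constant probability. We never need to know which one.

\paragraph{Moving the starting point.}
The conductance argument only compares points $x,y$ at cross-ratio distance $O(1/\sqrt{md})$. As $m\ge d$, their slacks agree up to a factor $1\pm O(1/d)$. This is close enough to compare the Gaussian densities pointwise (Lemma \ref{lem:move}). If we name the points so that $f(x)\le f(y)$, the good destinations for $x$ are also good for $y$, which gives the overlap.

\section{Extension to other log-densities}\label{sec:ext}

Apart from convexity, the proof uses only one property of $f$:
\begin{equation}\label{eq:f}
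f(x+h)+f(x-h)-2f(x)\le\tfrac12\qquad\text{whenever } x\pm h\in\Int(K)\text{ and }\|h\|_2^2\le4\eta d .
\end{equation}
This holds under \eqref{eq:param}. The left side is at most $2L\|h\|_2\le\frac25$ for $L$-Lipschitz $f$, and at most $\beta\|h\|_2^2\le\frac1{25}$ for $\beta$-smooth $f$. Since $\frac25+\frac1{25}<\frac12$, the theorem also holds, with $\Lambda=\max(L^2,\beta)$, for any convex $f$ that is the sum of an $L$-Lipschitz function and a $\beta$-smooth function.

\section{Algorithm}

\begin{algorithm}[H]
\caption{The soft-threshold Dikin walk of \cite{MV}}\label{alg}
\KwIn{$A$, $b$, a value oracle for $f$, and a starting point $x\in\Int(K)$.}
\KwHyper{$\alpha,\eta>0$ and $T\in\mathbb N$.}
\For{$t=1,\dots,T$}{
Draw $z\sim N(x,\Phi(x)^{-1})$\;
\If{$z\in\Int(K)$}{Set $x\leftarrow z$ with probability $\frac12\min\{1,r_x(z)\}$\;}
}
Return $x$\;
\end{algorithm}

\medskip\noindent
Let $P_x$ be the law of one step from $x$.\footnote{In the June 2022 version of \cite{MV}, the printed acceptance rule omits the factor $\frac12$ in front of the squared norms. The reversibility proof there identifies the rule with the Metropolis--Hastings ratio $r_x(z)$, which is what we use.} It consists of an atom of mass at least $\frac12$ at $x$, and the density
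\begin{equation}\label{eq:p}
p_x(z)=\tfrac12\rho_x(z)\min\{1,r_x(z)\}
=\tfrac12\min\big\{\rho_x(z),\;e^{f(x)-f(z)}\rho_z(x)\big\},\qquad z\in\Int(K).
\end{equation}
The expression $e^{-f(x)}p_x(z)$ is symmetric in $x$ and $z$, so the chain is reversible with respect to $\pi$. The boundary of $K$ has measure zero, and we take $\Int(K)$ as the state space.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We assume \eqref{eq:param} throughout. Since $K$ is bounded, $A$ has rank $d$, and so $m\ge d$.

\subsection{Bounding the number of arithmetic operations}

As usual, a square root, an exponential, or a scalar Gaussian or uniform draw counts as one operation.

\begin{lemma}\label{lem:cost}
A step of Algorithm \ref{alg} needs $O(md^{\omega-1})$ operations and at most one new value of $f$.
\end{lemma}

\begin{proof}
The slacks at a point cost $O(md)$ operations and decide membership in $\Int(K)$. Forming $\Phi$ takes $\lceil m/d\rceil$ products of $d\times d$ matrices. The Cholesky factorization $\Phi=CC^\top$, together with $C^{-1}$, costs $O(d^\omega)$ by recursion on the leading half-size block and its Schur complement. Given these, the proposal $x+(C^{-1})^\top\xi$ with $\xi\sim N(0,I_d)$, the determinants and the quadratic forms cost $O(d^2)$. The value $f(x)$ is stored, so only $f(z)$ is new.
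\end{proof}

\subsection{Bounding the step size}

Fix $x\in\Int(K)$. For $v\in\R^d$, define $\hat v\in\R^m$ by $\hat v_i=a_i^\top v/s_i(x)$. Then
\begin{equation}\label{eq:norm}
s_i(x+v)=s_i(x)(1-\hat v_i),\qquad \|v\|_x^2=\alpha^{-1}\|\hat v\|_2^2+\eta^{-1}\|v\|_2^2 .
\end{equation}
Put $\psi(t)=(1-t)^{-2}-1$. If $\|\hat h\|_\infty\le\frac15$, then $x+h\in\Int(K)$, and the definition of $\Phi$ gives
\begin{equation}\label{eq:change}
\|v\|_{x+h}^2=\|v\|_x^2+\frac1\alpha\sum_i\hat v_i^2\,\psi(\hat h_i)\qquad\text{for all }v\in\R^d .
\end{equation}
For $|t|\le\frac15$ we have
\begin{equation}\label{eq:psi}
|\psi(t)|=|t|\Big(\frac1{1-t}+\frac1{(1-t)^2}\Big)\le3|t|,\qquad
\psi(t)+\psi(-t)=\frac{6t^2-2t^4}{(1-t^2)^2}\le7t^2 .
\end{equation}

\begin{definition}[Cross-ratio distance]
For distinct $x,y\in\Int(K)$, let the line through them leave $K$ at $x'$ and $y'$, in the order $x',x,y,y'$. Set
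\[
\sigma(x,y)=\sigma(y,x)=\frac{\|x-y\|_2\,\|x'-y'\|_2}{\|x'-x\|_2\,\|y-y'\|_2}.
\]
\end{definition}

In Lemmas \ref{lem:near}--\ref{lem:overlap}, $x$ and $y=x+u$ are any two distinct points of $\Int(K)$ with
\[
\sigma(x,y)\le\Delta:=\frac12\Big(\frac m\alpha+\frac{R^2}\eta\Big)^{-1/2}.
\]
Note that $\Delta\le\frac12\sqrt{\alpha/m}\le\frac1{20d}$.

\begin{lemma}\label{lem:near}
We have $\|\hat u\|_\infty\le\frac1{20d}$ and $\|u\|_x\le\frac12$.
\end{lemma}

\begin{proof}
Each factor in the denominator of $\sigma(x,y)$ is at most $\|x'-y'\|_2$, so the other factor is at least $\|u\|_2/\Delta$. Hence both points $x\pm u/\Delta$ lie in $K$. This gives $|\hat u_i|\le\Delta$ for all $i$, and $\|u\|_2\le\Delta R$. By \eqref{eq:norm}, $\|u\|_x^2\le\Delta^2(m/\alpha+R^2/\eta)=\frac14$.
\end{proof}

We will only consider steps in the set
\[
G=\Big\{h\in\R^d:\quad \|h\|_x^2\le4d,\quad \langle h,u\rangle_x^2\le1,\quad \sum_i\hat h_i^4\le12\alpha^2d\Big\}.
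\]
Clearly $G=-G$. By \eqref{eq:norm}, each $h\in G$ has $\|\hat h\|_\infty\le2\sqrt{\alpha d}\le\frac15$ and $\|h\|_2^2\le4\eta d$. So $x\pm h\in\Int(K)$, and \eqref{eq:f}, \eqref{eq:change} and \eqref{eq:psi} all apply.

\begin{lemma}\label{lem:typical}
If $h\sim N(0,\Phi(x)^{-1})$, then $\mathbb P(h\in G)\ge\frac14$.
\end{lemma}

\begin{proof}
Write $h=\Phi(x)^{-1/2}\xi$ with $\xi\sim N(0,I_d)$, so that $\|h\|_x=\|\xi\|_2$ and $\hat h=B\xi$ for an $m\times d$ matrix $B$. By \eqref{eq:norm}, $B$ has operator norm at most $\sqrt\alpha$. Its rows therefore satisfy $\|B_i\|_2^2\le\alpha$ and $\sum_i\|B_i\|_2^2\le\alpha d$. Thus
\[
\E\|h\|_x^2=d,\qquad \E\langle h,u\rangle_x^2=\|u\|_x^2\le\tfrac14,\qquad
\E\sum_i\hat h_i^4=3\sum_i\|B_i\|_2^4\le3\alpha^2d .
\]
By Markov's inequality, each of the three conditions fails with probability at most $\frac14$.
\end{proof}

\subsection{Bounding the acceptance probability}

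\begin{lemma}[Opposite proposals]\label{lem:pair}
For every $h\in G$, we have $r_x(x+h)\,r_x(x-h)\ge e^{-1}$.
\end{lemma}

\begin{proof}
By the definition of $r_x$ and by \eqref{eq:change}, the product equals
\[
e^{2f(x)-f(x+h)-f(x-h)}\cdot
\exp\Big(-\frac1{2\alpha}\sum_i\hat h_i^2\big(\psi(\hat h_i)+\psi(-\hat h_i)\big)\Big)\cdot
\frac{\sqrt{\det\Phi(x+h)\det\Phi(x-h)}}{\det\Phi(x)} .
\]
The first factor is at least $e^{-1/2}$ by \eqref{eq:f}. So is the second, by \eqref{eq:psi}, because $\frac7{2\alpha}\sum_i\hat h_i^4\le42\alpha d\le\frac12$.

It remains to show that the third factor is at least $1$. We have $\Phi(z)=M^\top M$, where $M$ consists of the rows $a_i^\top/(\sqrt\alpha\,s_i(z))$ followed by the rows of $I_d/\sqrt\eta$. The Cauchy--Binet formula gives
\[
\det\Phi(z)=\sum_{J\subseteq\{1,\dots,m\}}c_J\prod_{i\in J}s_i(z)^{-2},
\]
with coefficients $c_J\ge0$ that do not depend on $z$. Since $0<s_i(x+h)s_i(x-h)\le s_i(x)^2$, the Cauchy--Schwarz inequality yields
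\[
\sqrt{\det\Phi(x+h)\det\Phi(x-h)}\ \ge\ \sum_Jc_J\prod_{i\in J}\frac1{s_i(x+h)s_i(x-h)}\ \ge\ \det\Phi(x).\qedhere
\]
\end{proof}

\subsection{Bounding the conductance}

\begin{lemma}\label{lem:move}
If $h\in G$ and $z=x+h$, then $\rho_y(z)\ge e^{-2}\rho_x(z)$ and $\rho_z(y)\ge e^{-2}\rho_z(x)$.
\end{lemma}

\begin{proof}
Here $z-y=h-u$. Lemma \ref{lem:near} and the definition of $G$ give
\[
\|h-u\|_x^2-\|h\|_x^2\le\tfrac94,\qquad \|h-u\|_x\le\tfrac52\sqrt d,\qquad \|u-2h\|_x\le\tfrac92\sqrt d .
\]
Applying \eqref{eq:change} and \eqref{eq:psi} to the step $u$ shows that $(1-\frac3{20d})\Phi(x)\preceq\Phi(y)\preceq(1+\frac3{20d})\Phi(x)$. Hence $\det\Phi(y)\ge\frac{17}{20}\det\Phi(x)$ and $\|h-u\|_y^2\le\|h-u\|_x^2+1$. Therefore
\[
\rho_y(z)/\rho_x(z)\ge\sqrt{17/20}\;e^{-\frac12(\frac94+1)}\ge e^{-2}.
\]
In the second claim the two determinants are the same. By \eqref{eq:change}, \eqref{eq:psi}, Cauchy--Schwarz and \eqref{eq:norm},
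\begin{align*}
\|h-u\|_z^2-\|h\|_z^2
&=\|h-u\|_x^2-\|h\|_x^2+\frac1\alpha\sum_i\hat u_i(\hat u_i-2\hat h_i)\psi(\hat h_i)\\
&\le\frac94+\frac3{20d}\,\|u-2h\|_x\|h\|_x\ \le\ \frac94+\frac{27}{20}\ <\ 4.\qedhere
\end{align*}
\end{proof}

\begin{lemma}[Overlap]\label{lem:overlap}
We have $\int\min\{p_x(z),p_y(z)\}\,\mathrm dz\ge\frac1{200}$.
\end{lemma}

\begin{proof}
The hypothesis and the claim are symmetric in $x$ and $y$, so we may assume $f(x)\le f(y)$. Let $G_+=\{h\in G: r_x(x+h)\ge e^{-1/2}\}$. Lemma \ref{lem:pair} implies $G=G_+\cup(-G_+)$. By Lemma \ref{lem:typical} and the symmetry of the Gaussian, $\rho_x$ gives mass at least $\frac18$ to $x+G_+$.

Let $z\in x+G_+$. The first formula in \eqref{eq:p} gives $p_x(z)\ge\frac12e^{-1/2}\rho_x(z)$. The second formula, with Lemma \ref{lem:move} and $f(y)\ge f(x)$, gives $p_y(z)\ge e^{-2}p_x(z)$. The integral is thus at least $\frac18\cdot\frac12e^{-5/2}>\frac1{200}$.
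\end{proof}

The rest of the argument is standard. Write $Q(S)=\int_SP_x(S^c)\,\mathrm d\pi(x)$, where $S^c=\Int(K)\setminus S$. The \emph{conductance} is $\phi=\inf\{Q(S)/\pi(S):0<\pi(S)\le\frac12\}$. These are the two results that we quote.

\begin{lemma}[Lov\'asz and Vempala {\cite[Theorem 2.5]{LV}}]\label{lem:iso}
Let $\pi$ have a log-concave density whose support is a convex body $K$. If $S_1,S_2,S_3$ is a measurable partition of $K$, and $\sigma(x,y)\ge t$ for all $x\in S_1$ and $y\in S_2$, then $\pi(S_3)\ge t\,\pi(S_1)\pi(S_2)$.
\end{lemma}

\begin{lemma}[Lov\'asz and Simonovits {\cite[Corollary 1.5]{LS}}]\label{lem:LS}
Suppose that a Markov chain is reversible with respect to $\pi$, stays in place with probability at least $\frac12$ at each state, and has conductance $\phi$. From a $w$-warm start, its law $\mu_T$ after $T$ steps satisfies $\|\mu_T-\pi\|_{\mathrm{TV}}\le\sqrt w\,(1-\phi^2/2)^T$.
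\end{lemma}

\begin{lemma}\label{lem:cond}
The chain of Algorithm \ref{alg} has conductance $\phi\ge\Delta/6400$.
\end{lemma}

\begin{proof}
Let $0<\pi(S)\le\frac12$, and put
\[
S_1=\{x\in S:P_x(S^c)<\tfrac1{400}\},\qquad S_2=\{y\in S^c:P_y(S)<\tfrac1{400}\},\qquad S_3=K\setminus(S_1\cup S_2).
\]
For $x\in S_1$ and $y\in S_2$ we have $\int\min\{p_x,p_y\}\le P_x(S^c)+P_y(S)<\frac1{200}$, so $\sigma(x,y)>\Delta$ by Lemma \ref{lem:overlap}. Reversibility gives $Q(S)=Q(S^c)$. Hence $\pi(S\setminus S_1)$ and $\pi(S^c\setminus S_2)$ are each at most $400\,Q(S)$.

If $400\,Q(S)\ge\frac12\pi(S)$, we are done, since $\Delta\le1$. Otherwise $\pi(S_1)\ge\frac12\pi(S)$ and $\pi(S_2)\ge\frac14$, and Lemma \ref{lem:iso} gives $800\,Q(S)\ge\pi(S_3)\ge\frac18\Delta\,\pi(S)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:cond},
\[
\frac2{\phi^2}\le8\cdot6400^2\Big(\frac m\alpha+\frac{R^2}\eta\Big)\le10^9\Big(\frac m\alpha+\frac{R^2}\eta\Big).
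\]
So \eqref{eq:param} gives $T\phi^2/2\ge\log\frac w\delta$. Since $w\ge1$, Lemma \ref{lem:LS} yields $\|\mu-\pi\|_{\mathrm{TV}}\le\sqrt w\cdot\frac\delta w\le\delta$. For $\alpha=\frac1{100d}$ and $\eta=\frac1{100d\Lambda}$ we have $\frac m\alpha+\frac{R^2}\eta=100(md+d\Lambda R^2)$, which gives the stated numbers of steps. Lemma \ref{lem:cost} bounds the cost of each step.
\end{proof}

\end{document}
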